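\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}\newcommand{\y}{\bs{y}}\newcommand{\z}{\bs{z}}
\newcommand{\h}{\bs{h}}\newcommand{\w}{\bs{w}}\newcommand{\f}{\bs{f}}
\newcommand{\p}{\bs{p}}\newcommand{\vv}{\bs{v}}\newcommand{\rr}{\bs{r}}
\newcommand{\cc}{\bs{c}}\newcommand{\dd}{\bs{d}}\newcommand{\ph}{\bs{\phi}}
\newcommand{\A}{\bs{A}}\newcommand{\D}{\bs{D}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{Learned Solvers Break the Sampling Barrier\\ of $\ell^1$-TV Regularization}
\author{Claude}
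\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unrolled solvers for the $\ell^1$-TV model are usually regarded as fast approximations of its minimizers. We prove that they can need polynomially fewer measurements than the model itself. For signals in $\mathbb{R}^n$ with $s$ jumps, the model needs at least of the order of $\sqrt{sn}$ Gaussian measurements, whatever its two weights are. The relaxed proximal gradient method for the same model, with an explicit schedule of its four scalar parameters and no other change, recovers all such signals robustly from $\mathcal{O}(s\log^5 n)$ measurements. Its error bound halves every $n^{o(1)}$ layers. For the iteration PGM-ISTA of Liu, Wang and Jin, $\mathcal{O}(s^{2/3}n^{1/3}\log^2 n)$ measurements suffice. With skip connections between the same two activation functions, the optimal order $s\log(\eu n/s)$ is attained.
\end{abstract}

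\section{Introduction}

A basic task in compressed sensing is to recover a piecewise constant signal $\x^*\in\mathbb{R}^n$ from
\begin{equation}\label{data}
\y=\A\x^*+\bs{e},\qquad \|\bs{e}\|_2\le\epsilon .
\end{equation}
In this paper $\A\in\mathbb{R}^{m\times n}$ has independent $\mathcal{N}(0,1/m)$ entries and $\x^*$ has at most $s$ jumps. That is, $\|\D\x^*\|_0\le s$, where $(\D\x)_i=x_{i+1}-x_i$. Cai and Xu \cite{CX} showed that minimizing the total variation (TV) $\|\x\|_\TV=\|\D\x\|_1$ requires about $\sqrt{sn}$ measurements in the worst case. Fewer suffice when the jumps are well separated \cite{GMS}.

The fused lasso \cite{TSRZK} adds an $\ell^1$ term, which gives $g(\x)=\lambda_1\|\x\|_1+\lambda_2\|\x\|_\TV$ with $\lambda_1,\lambda_2\ge0$. Liu, Wang and Jin \cite{LWJ} studied the resulting $\ell^1$-TV model in the two forms
\begin{equation}\label{model}
\min_{\x}\ g(\x)\ \ \text{s.t.}\ \ \|\A\x-\y\|_2\le\epsilon,
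\qquad\text{and}\qquad
\min_{\x}\ \tfrac12\|\A\x-\y\|_2^2+g(\x).
\end{equation}
Let $\cS_a$ and $\cT_b$ be the proximal mappings of $a\|\cdot\|_1$ and $b\|\cdot\|_\TV$, and let $\rr(\x)=\A^\top(\y-\A\x)$. For the second form they proposed an iteration with two step sizes $0<t\le u$, a device also found in \cite{SABE}:
\begin{equation}\label{pgm}
\text{(PGM-ISTA):}\qquad
\x^+=\cT_{\lambda_2t}\Big(\big(1-\tfrac tu\big)\x+\tfrac tu\,\cS_{\lambda_1u}\big(\x+u\rr(\x)\big)\Big).
\end{equation}
Moving the TV step inside gives the classical relaxed proximal gradient method,
\begin{equation}\label{rista}
\text{(R-ISTA):}\qquad
\x^+=\big(1-\tfrac tu\big)\x+\tfrac tu\,\cS_{\lambda_1u}\Big(\cT_{\lambda_2u}\big(\x+u\rr(\x)\big)\Big).
\end{equation}
For every choice of step sizes, the fixed points of \eqref{rista} are exactly the minimizers of the second problem in \eqref{model}.

In \cite{LWJ}, the iteration \eqref{pgm} is unrolled into a network, following \cite{GL,CSM}. The sampling number is treated there as a property of the model, and the network as a means of saving time. The theory of the network and the learning of $(\lambda_1,\lambda_2)$ are both left open. This raises the question that we answer: \emph{if the scalars $(u,t,\lambda_1,\lambda_2)$ may vary from layer to layer, how many measurements does the solver need?} We allow no learned matrices and no new activation functions, since either could simply substitute another prior, such as Haar sparsity.

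Our contributions are the following; see also Table \ref{tab}.
\begin{itemize}
\item The main result, Theorem \ref{thm:main}, gives a schedule with which R-ISTA recovers every signal with $s$ jumps from $\mathcal{O}(s\log^5n)$ measurements. The schedule does not depend on $\A$, and no separation of the jumps is assumed. In contrast, the model fails below the order $\sqrt{sn}$ for all weights at once (Theorem \ref{thm:barrier}).
\item PGM-ISTA also passes this barrier by a polynomial factor, with linear convergence (Theorem \ref{thm:pgm}).
\item A network with skip connections, built from $\cS$, $\cT$ and $\rr$ alone, attains the optimal sampling order (Theorem \ref{thm:mt}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case sampling numbers for signals with $s$ jumps.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Sampling number & Cost of halving the error bound\\
\midrule
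Model \eqref{model}, any weights & $\Omega(\sqrt{sn})$ & --\\
Scheduled PGM-ISTA & $\mathcal{O}(s^{2/3}n^{1/3}\log^2n)$ & $\mathcal{O}(\log n)$ layers\\
Scheduled R-ISTA & $\mathcal{O}(s\log^5n)$ & $n^{o(1)}$ layers\\
MT-ISTA (skip connections) & $\mathcal{O}(s\log(\eu n/s))$ & one gradient, $\mathcal{O}(\log n)$ proximal steps\\
\bottomrule
\end{tabular}
\end{table}

We now compare these results with earlier work. Linear convergence of learned ISTA was proved in \cite{CLWY,ALISTA} under coherence conditions, in a regime where $\ell^1$ minimization also succeeds. Learned step sizes \cite{AMMG} and recursive schedules with long steps \cite{AP} speed up convergence to a minimizer. Better recovery has been obtained by learning matrices in hard thresholding \cite{Xin}, and by learning new scalar denoisers for product priors with $m$ proportional to $n$ \cite{KSCE}. The order $s\log(\eu n/s)$ was reached by Xu and Fan \cite{XF}, who replace TV by a nonconvex $\ell^0$ penalty. What is new here is that the proximal mappings of the original convex penalties already suffice. We know of no earlier polynomial gap in sampling number between a convex program and its own proximal solver with scheduled scalars.

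The proofs borrow several ideas. Applying TV denoising to residuals at successive scales goes back to \cite{TNV}. Our recursion resembles a multigrid W-cycle \cite{Ha}, and inequality \eqref{scalar} below underlies the analysis in \cite{CLWY}. The skip connections implement a form of Lepski's method \cite{Le}, which we analyze by pointwise bounds of the kind proved in \cite{ZC}.

Section \ref{sec:pre} collects the tools. Section \ref{sec:barrier} states the barrier for the model, and Section \ref{sec:solver} constructs the solvers and states their guarantees. Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:end} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

Throughout, $n\ge2$, $1\le s\le n$ and $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. For $\mathbb{U}\subset[n]$, $\bs{1}_{\mathbb{U}}$ is its indicator vector and $\w(\mathbb{U})=\sum_{i\in\mathbb{U}}w_i$. The symbols $O_1(\mu)$ and $O_\infty(a)$ stand for vectors of $\ell^1$ norm at most $\mu$ and of $\ell^\infty$ norm at most $a$, respectively, \emph{with no hidden constant}.

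The mapping $\cS_a$ is entrywise soft thresholding. If $p\ge0$ and $|\omega|\le a$, then $\cS_a(p+\omega)$ lies between $[p-2a]_+$ and $p$. By symmetry,
\begin{equation}\label{scalar}
|p-\cS_a(p+\omega)|\le\min\{|p|,2a\}\qquad(p\in\mathbb{R},\ |\omega|\le a).
\end{equation}
The mapping $\cT_b$ is odd and can be evaluated in $\mathcal{O}(n)$ operations \cite{Jo}. We have $\vv=\cT_b\z$ if and only if there is a vector $\ph$ with
\begin{equation}\label{kkt}
\z-\vv=\D^\top\ph,\qquad\|\ph\|_\infty\le b,\qquad
\phi_i=b\operatorname{sign}(\D\vv)_i\ \text{ whenever }(\D\vv)_i\ne0 .
\end{equation}
The proximal mapping of $a\|\cdot\|_1+b\|\cdot\|_\TV$ is $\cS_a\circ\cT_b$ \cite{FHHT}. Parts (a) and (b) of the next lemma are well known. All three lemmas of this section are proved in Section \ref{pf:pre}.

\begin{lemma}\label{lem:T}
Let $b\ge0$ and $\z\in\mathbb{R}^n$.
\begin{itemize}
\item[\rm(a)] $\cT_b$ is nonexpansive in $\ell^1$ and in $\ell^\infty$, and $\|\cT_b\z\|_\TV\le\|\z\|_\TV$.
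\item[\rm(b)] If $b'\ge b$ and $(\D\cT_{b'}\z)_i\neq0$, then $(\D\cT_b\z)_i$ is nonzero and has the same sign.
\item[\rm(c)] For every $\x$, $\ \cT_b(\x+\z)=\x+\cT_b\z+O_1(4b\|\D\x\|_0)$.
\end{itemize}
\end{lemma}

The errors of TV denoising need not have few jumps. We therefore measure them against piecewise monotone vectors.

\begin{definition}
For an integer $k\ge1$, let $\mathbb{M}_k$ be the set of vectors that are monotone on each piece of some partition of $[n]$ into at most $k+1$ intervals. Define the dual pair of norms
\[
\|\h\|_{(k)}=\inf\Big\{\sum_j\|\vv_j\|_2:\ \h=\sum_j\vv_j,\ \vv_j\in\mathbb{M}_k\Big\},\qquad
\|\w\|_{(k)}^*=\max_{\vv\in\mathbb{M}_k,\ \|\vv\|_2\le1}\langle\w,\vv\rangle .
\]
\end{definition}

The set $\mathbb{M}_k$ contains every vector with at most $k$ jumps. It also contains every linear combination of the indicators of $k$ disjoint intervals, as one sees by cutting after each interval. In particular it contains all $k$-sparse vectors, and $\|\h\|^*_{(k)}\le\|\h\|_2\le\|\h\|_{(k)}\le\|\h\|_1$.

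\begin{lemma}\label{lem:norm}
For all $\h\in\mathbb{R}^n$ and $\mathbb{U}\subset[n]$,
\begin{itemize}
\item[\rm(a)] $\|\h\|_{(k)}\le\|\h\|_2+\|\h\|_1/\sqrt k$;
\item[\rm(b)] $\|\h\|_{(k)}\le\|\h\|_2+2\sqrt n\,\|\h\|_\TV/k$;
\item[\rm(c)] $\|\bs{1}_{\mathbb{U}}\|_{(k)}^2\le|\mathbb{U}|\,(1+\|\bs{1}_{\mathbb{U}}\|_\TV/k)$ and $\|\h\|_{(k)}^2\le4\|\h\|_1(\|\h\|_\infty+\|\h\|_\TV/k)$.
\end{itemize}
\end{lemma}

For an iterate $\x$, we call $\h=\x^*-\x$ its \emph{error}. By \eqref{data},
\[
\rr(\x)=\h+\w,\qquad \w=(\A^\top\A-\bs{I}_n)\h+\A^\top\bs{e}.
\]
The next bound is the only property of $\A$ that the solvers use.

\begin{lemma}\label{lem:rip}
Let $0<\eta\le1$ and $m\ge C\eta^{-2}k\log(\eu+n/k)$. With probability at least $1-2(\eu+n/k)^{-k}$,
\begin{equation}\label{rip}
\|(\A^\top\A-\bs{I}_n)\h+\A^\top\bs{e}\|^*_{(k)}\le\eta\|\h\|_{(k)}+2\|\bs{e}\|_2\qquad\text{for all }\h,\bs{e}.
\end{equation}
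\end{lemma}

\section{Sampling barrier for $\ell^1$-TV regularization}\label{sec:barrier}

We first extend the lower bound of \cite{CX} from TV to all weights, by adding a constant to their alternating signal. The proof is in Section \ref{pf:barrier}.

\begin{theorem}\label{thm:barrier}
Let $s\ge2$ and $m\le\sqrt{sn}/1024$. There is a signal $\x^*$, depending only on $n$ and $s$, with $\|\D\x^*\|_0\le s$ and $\|\x^*\|_2=\sqrt2$, such that for $\y=\A\x^*$ the following hold with probability at least $1-2\eu^{-m/2}$.
\begin{itemize}
\item[\rm(a)] For all $(\lambda_1,\lambda_2)\ne(0,0)$ and $\epsilon\ge0$, every minimizer $\hat\x$ of either problem in \eqref{model} satisfies $\|\hat\x-\x^*\|_2>1/2$.
\item[\rm(b)] There are $\bs\xi\ne\bs0$ and $R>0$ with the following property. Let $0<\theta\le1$ and $\delta>0$. A sequence of layers \eqref{rista} with $t/u\ge\theta$ and otherwise arbitrary parameters, started at $\x^*-\delta\bs\xi$, has error at least $\delta\|\bs\xi\|_2$ in $\ell^2$ for as long as it stays within distance $\theta R$ of $\x^*$.
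\end{itemize}
\end{theorem}

\begin{remark}
By (a), no tuning of the weights, even with knowledge of $\x^*$, rescues a solver that converges to a minimizer. By (b), a schedule for \eqref{rista} that contracts the error locally must use arbitrarily small ratios $t/u$. Thus the second step size is essential for such a schedule: plain proximal gradient steps ($t=u$) cannot provide one.
\end{remark}

\section{Recovery guarantees for learned solvers}\label{sec:solver}

Let $C_0$ and $C_1$ be sufficiently large absolute constants, and fix $B>0$ and $0\le\epsilon\le B/C_0$. Call $(\x^*,\bs{e})$ \emph{admissible} if $\|\D\x^*\|_0\le s$, $\|\x^*\|_2\le B$ and $\|\bs{e}\|_2\le\epsilon$. Each solver starts at $\x^0=\bs0$ and runs in cycles. Cycle $q$ maps $\x^{q-1}$ to $\x^q$, and it uses the accuracy $E=E_q$ and the long step $U$ given by
\[
E_q=\max\{2^{-q}B,\ C_0\epsilon\},\qquad U=C_1n^2B/E .
\]
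All parameters below depend only on $n,s,B,\epsilon$. The phrase ``with high probability'' means with probability at least $1-2(\eu+n/s)^{-s}$, which is at least $1-2/n$.

\subsection{Correcting and smoothing layers}

We use two extreme choices of the step sizes in \eqref{rista}.

The \emph{correcting layer} with thresholds $(\alpha,\beta)$ has $(u,t,\lambda_1,\lambda_2)=(U,1,\alpha,\beta)$. With $\mathcal{P}=\cS_\alpha\circ\cT_\beta$, it reads $\x^+=\x+\rr(\x)-(\mathrm{Id}-\mathcal{P})(\rr(\x)+\x/U)$. Since $\mathrm{Id}-\mathcal{P}$ is nonexpansive in $\ell^2$,
\begin{equation}\label{corr}
\x^+=\x+\cS_\alpha(\cT_\beta\,\rr(\x))+O_1(\sqrt n\,\|\x\|_2/U).
\end{equation}
This layer shrinks the gradient and leaves the current iterate essentially unshrunk. For $\beta=0$ it is also a layer of PGM-ISTA.

The \emph{smoothing layer} with threshold $b$ has $(u,t,\lambda_1,\lambda_2)=(1/U,1/U,0,bU)$. By Lemma \ref{lem:T}(a),
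\begin{equation}\label{smooth}
\x^+=\cT_b\x+O_1(\|\rr(\x)\|_1/U).
\end{equation}

\subsection{A two-scale schedule for PGM-ISTA}

Put
\begin{equation}\label{par1}
k=\lceil(16s)^{2/3}n^{1/3}\rceil,\quad \nu=E/64,\quad \mu=\nu\sqrt k,\quad F_i=2^{i-1}E,\quad I=\lceil\log_4k\rceil .
\end{equation}
A cycle begins with the layer $(u,t,\lambda_1,\lambda_2)=(1,1,0,4\nu\sqrt n/k)$. It continues with the correcting layers with thresholds $(F_i^2/(64\mu),0)$, for $i=I,I-1,\dots,1$. These are $\mathcal{O}(\log n)$ layers of the form \eqref{pgm}. The following result is proved in Section \ref{pf:pgm}.

\begin{theorem}\label{thm:pgm}
If $m\ge Cs^{2/3}n^{1/3}\log^2n$, then with high probability PGM-ISTA with this schedule satisfies $\|\x^q-\x^*\|_2\le E_q$ for all $q\ge0$ and all admissible pairs.
\end{theorem}

\subsection{A recursive schedule for R-ISTA}

Let $K$ be the least power of two with $K\ge12\log_2(16Kn)$, so that $16\le K\le C\log n$. Put $k=32Ks$. For an amplitude $a>0$ and a mass $\mu>0$, the \emph{block} $\mathcal{B}(a,\mu)$ is a correcting layer followed by a smoothing layer, with thresholds
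\begin{equation}\label{par2}
\alpha=\frac a2,\qquad\beta=\frac{\mu}{66k},\qquad b=\frac{\mu}{8s}.
\end{equation}
Define a finite list of blocks, executed from left to right, by
\begin{equation}\label{rec}
\cW(a,\mu)=
\begin{cases}
\text{the empty list},& a\ge8K\mu,\\
\cW(2a,\mu),\ \ \mathcal{B}(a,\mu),\ \ \cW(Ka,\mu/K),& a<8K\mu .
\end{cases}
\end{equation}
A cycle is the list $\cW(E/\sqrt n,\,E\sqrt n)$. Our main result is proved in Section \ref{pf:main}.

\begin{theorem}\label{thm:main}
Each cycle consists of $n^{o(1)}$ layers of the form \eqref{rista}. If $m\ge Cs\log^5n$, then with high probability
\[
\|\x^q-\x^*\|_2\le C(\log n)^{3/2}\,(2^{-q}B+\epsilon)
\]
for all $q\ge0$ and all admissible pairs.
\end{theorem}

\begin{remark}
Let $s\ge2$, $\epsilon=0$ and $Cs\log^5n\le m\le\sqrt{sn}/1024$, and take the signal of Theorem \ref{thm:barrier}. Then every fixed point of every layer lies at distance more than $1/2$ from $\x^*$, and yet the iterates converge to $\x^*$. For fixed $s$, the solver needs polylogarithmically many measurements and the model needs $\Omega(\sqrt n)$.
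\end{remark}

\begin{remark}
The recursion has a simple reason. The correcting layer removes the error above amplitude $a$, but leaves oscillations. The smoothing layer removes these, but displaces an $\ell^1$ mass of order $\mu$ across the jumps of $\x^*$. This mass may form spikes of large $\ell^2$ norm, which would swamp the next gradient. The recursive calls remove such errors at finer scales before the next coarse correction.
\end{remark}

\subsection{Optimal sampling number with skip connections}

Let $J=\lceil\log_4n\rceil$ and $\tau=E/(C_2\sqrt s)$, where $C_2\ge1$ is the absolute constant of Lemma \ref{lem:den}. Put $b_j=2^j\tau$ and $a_j=30\cdot2^{-j}\tau$. A cycle of multi-threshold ISTA (MT-ISTA) computes $\z=\x+\rr(\x)$ and returns $\vv^0$, where
\begin{equation}\label{mt}
\vv^J=\cT_{b_J}\z,\qquad \vv^j=\vv^{j+1}+\cS_{a_j}\big(\cT_{b_j}\z-\vv^{j+1}\big),\quad j=J-1,\dots,0 .
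\end{equation}
A cycle costs $\mathcal{O}(mn+n\log n)$ operations. The next theorem is proved in Section \ref{pf:mt}.

\begin{theorem}\label{thm:mt}
If $m\ge Cs\log(\eu n/s)$, then with high probability MT-ISTA satisfies $\|\x^q-\x^*\|_2\le E_q$ for all $q\ge0$ and all admissible pairs.
\end{theorem}

\begin{remark}
For $2\le s\le cn$, this order is optimal among all decoders with error $C\epsilon$, by the usual packing argument. There are $\exp(cs\log(n/s))$ unit vectors that are $\lfloor s/2\rfloor$-sparse and at mutual distance at least $1$. By Markov's inequality, with probability at least $1/2$, half of them satisfy $\|\A\x\|_2\le2$. Robust recovery forces their images to be $c$-separated, and comparing volumes gives $m\ge cs\log(n/s)$.
\end{remark}

\section{Technical proofs}\label{sec:proofs}

We use the following \emph{greedy cutting} twice. Given $\h$ and $\delta>0$, scan from left to right and cut whenever the variation accumulated since the last cut would exceed $\delta$. This makes at most $\|\h\|_\TV/\delta$ cuts, and the variation inside each piece is at most $\delta$. Note also that Lemma \ref{lem:rip} is always applied with $k\ge s$, so that \eqref{rip} holds with high probability.

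\subsection{Proofs of the preliminary lemmas}\label{pf:pre}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Let $\vv=\cT_b\z$, with multiplier $\ph$ as in \eqref{kkt}.

(a) Let $\vv'=\cT_b\z'$ have multiplier $\ph'$, and let $\mathbb{U}=\{i:v_i-v_i'>\gamma\}$. Where $(\D\bs1_{\mathbb{U}})_i\neq0$, it has the sign of $(\D\vv-\D\vv')_i$. Hence $\langle\ph-\ph',\D\bs1_{\mathbb{U}}\rangle\ge0$. Summing \eqref{kkt} over $\mathbb{U}$ gives
\[
\sum_i[v_i-v'_i-\gamma]_+\le\sum_i[z_i-z'_i-\gamma]_+ .
\]
Take $\gamma=0$ and $\gamma=\|\z-\z'\|_\infty$, and exchange $\z$ and $\z'$, to get nonexpansiveness. The TV bound follows by comparing the proximal objective at $\vv$ and at $\z$.

(b) Let $\vv'=\cT_{b'-b}\vv$ have multiplier $\ph'$, and put $\phi'_0=\phi'_n=0$. Then $(\D\vv)_i=(\D\vv')_i+2\phi'_i-\phi'_{i-1}-\phi'_{i+1}$. If $(\D\vv')_i>0$, then $\phi_i'$ is maximal, so $(\D\vv)_i>0$. The negative case is symmetric. It follows that $\ph+\ph'$ is a multiplier certifying $\vv'=\cT_{b'}\z$, which proves (b).

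(c) Obtain $\ph'$ from $\ph$ by resetting $\phi_i'=b\operatorname{sign}(\D(\x+\vv))_i$ at the jumps of $\x$. By \eqref{kkt}, $\x+\vv=\cT_b(\x+\z+\D^\top(\ph'-\ph))$. Since $\|\D^\top(\ph'-\ph)\|_1\le4b\|\D\x\|_0$, part (a) gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
(a) Sort the entries by decreasing modulus into groups of $k$. The $\ell^2$ norm of each group after the first is at most $k^{-1/2}$ times the $\ell^1$ norm of the preceding group.

(b) We may assume that $\h$ is not constant. Cut greedily with $\delta=\|\h\|_\TV/k$, and let $v_i\in[0,\delta]$ be the variation accumulated up to $i$ within its piece. Both $\vv$ and $\vv+\h$ are nondecreasing on each piece. Hence $\|\h\|_{(k)}\le\|\vv+\h\|_2+\|\vv\|_2\le\|\h\|_2+2\sqrt n\,\delta$.

(c) The set $\mathbb{U}$ has at most $1+\|\bs1_{\mathbb{U}}\|_\TV$ components. They form at most $1+\|\bs1_{\mathbb{U}}\|_\TV/k$ groups of at most $k$ intervals, so the Cauchy--Schwarz inequality gives the first bound. For $\h\ge0$, write $\h=\int_0^{\|\h\|_\infty}\bs1_{\{\h>\gamma\}}\,d\gamma$. The first bound, the Cauchy--Schwarz inequality and the coarea formula give $\|\h\|^2_{(k)}\le\|\h\|_1(\|\h\|_\infty+\|\h\|_\TV/k)$. For general $\h$, apply this to the positive and negative parts.
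\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rip}]
Put $\Lambda=k\log(\eu+n/k)$. The set $\mathbb{M}_k$ is a union of at most $\eu^{C\Lambda}$ convex cones, each a product of at most $k+1$ monotone cones. The monotone cone in $\mathbb{R}^L$ has statistical dimension $\sum_{i\le L}1/i\le\log(\eu L)$. Statistical dimension is additive over products and bounds the squared Gaussian width \cite{ALMT}. By concavity of the logarithm, Gaussian concentration and a union bound, the set $\mathbb{V}=\{\vv\in\mathbb{M}_k:\|\vv\|_2\le1\}$ therefore has Gaussian width at most $C\sqrt\Lambda$.

The matrix deviation inequality \cite[Section 9.1]{Ve} states that, for a symmetric set of Gaussian width $W$ contained in the ball of radius $2$, one has $|\|\A\x\|_2-\|\x\|_2|\le C(W+\sqrt\Lambda)/\sqrt m$ on the whole set with probability at least $1-2\eu^{-\Lambda}$. On $\mathbb{V}+\mathbb{V}$ this bound is at most $\eta/4$. Polarization gives $|\langle(\A^\top\A-\bs I_n)\vv,\vv'\rangle|\le\eta$ for $\vv,\vv'\in\mathbb{V}$, and we also have $\|\A\vv\|_2\le2$. These two facts imply \eqref{rip}.
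\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}}\label{pf:barrier}

Let $s'=2\lfloor s/2\rfloor$. Put $p_i=(-1)^i/\sqrt{s'}$ for $i\le s'$ and $p_i=0$ otherwise, and let $\x^*=n^{-1/2}\bs1+\p$. If $\|\x-\x^*\|_2\le1/2$, then
\begin{equation}\label{near}
\|\x\|_1\ge\langle\bs1,\x\rangle\ge\sqrt n/2,\qquad
\|\x\|_\TV\ge\sqrt{s'}\langle\p,\x\rangle\ge\sqrt{s/8}.
\end{equation}
Let $d=1024m\le n$. Let the columns of $\bs Q\in\mathbb{R}^{n\times d}$ be the normalized indicators of $d$ disjoint intervals of length $L=\lfloor n/d\rfloor\ge n/(2d)$. Then $\sqrt m\A\bs Q$ is a standard Gaussian matrix. By the standard Gaussian bounds, with probability at least $1-2\eu^{-m/2}$, its smallest singular value is at least $\sqrt d-2\sqrt m=30\sqrt m$ and $\|\y\|_2\le3$. So there is $\bar\x=\bs Q\cc$ with $\A\bar\x=\y$ and $\|\cc\|_2\le1/10$. It satisfies
\[
\|\bar\x\|_1\le\frac{\sqrt n}{10},\qquad
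\|\bar\x\|_\TV\le\frac{2\|\cc\|_1}{\sqrt L}\le\frac{\sqrt2\,d}{5\sqrt n}\le\frac{\sqrt{2s}}5<\sqrt{s/8}.
\]
Thus $\bar\x$ fits the data exactly and is strictly better in both penalties than every $\x$ in \eqref{near}. This proves (a).

For (b), let $\bs\xi=\x^*-\bar\x\in\ker\A$. Choose $R$ so that the nonzero entries of $\x^*$ and $\D\x^*$ keep their signs on the ball of radius $3R$ about $\x^*$. On this ball, $\partial g(\vv)\subset\partial g(\x^*)$ for all weights. A layer \eqref{rista} satisfies $\x^+=\x+t(\rr(\x)-\bs\zeta)$ for some $\bs\zeta\in\partial g(\vv)$, where $\vv=\x+\frac ut(\x^+-\x)$. If $\x$ and $\x^+$ are within $\theta R$ of $\x^*$, then $\vv$ is within $3R$. In that case $\langle\bs\zeta,\bs\xi\rangle\ge g(\x^*)-g(\bar\x)\ge0$, while $\langle\rr(\x),\bs\xi\rangle=0$. So $\langle\x^*-\x,\bs\xi\rangle$ never falls below its initial value $\delta\|\bs\xi\|_2^2$. \qed

\subsection{Proof of Theorem \ref{thm:pgm}}\label{pf:pgm}

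We use the notation \eqref{par1}. Assume \eqref{rip} with $\eta=c/\sqrt{\log n}$, which Lemma \ref{lem:rip} permits. Initially $\|\h\|_{(k)}=\|\x^*\|_2\le E_0$. It suffices to show that a cycle improves $\|\h\|_{(k)}\le2E$ to $\|\h\|_{(k)}\le E$.

\textbf{The first layer.} Its output is $\cT_b(\x^*+\w)$, where $b=4\nu\sqrt n/k$ and $\|\w\|^*_{(k)}\le2\eta E+2\epsilon\le\nu$. By Lemma \ref{lem:T}(c), the new error is $\f+\p$ with $\f=-\cT_b\w$ and $\|\p\|_1\le4bs\le\mu$. By \eqref{kkt} and Lemma \ref{lem:norm}(b),
\[
\|\f\|_2^2+b\|\f\|_\TV=-\langle\w,\f\rangle\le\nu\|\f\|_{(k)}\le\nu\|\f\|_2+\tfrac b2\|\f\|_\TV .
\]
Hence $\|\f\|_2\le\nu$ and $b\|\f\|_\TV\le\nu^2/2$, and so $\|\f\|_{(k)}\le2\nu$.

\textbf{The correcting layers.} Keep $\f$ fixed. We claim that, when $i$ layers remain, the error is $\h=\f+\p$ with $\|\p\|_1\le2\mu$ and $\|\p\|_2\le F_i$. This holds for $i=I$. By Lemma \ref{lem:norm}(a), the claim implies
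\[
\|\h\|_{(k)}\le4\nu+F_i\le2F_i,
\]
which is the desired bound when $i=0$.

Suppose that the claim holds down to some $i\ge1$. Put $\alpha=F_i^2/(64\mu)$ and $\bs\omega=\f+\w$. Then
\[
\|\bs\omega\|^*_{(k)}\le\nu_i:=2\nu+2\eta F_i\le F_i/8\le\alpha\sqrt k .
\]
So fewer than $k$ entries of $\bs\omega$ exceed $\alpha$ in modulus, and together they have $\ell^2$ norm at most $\nu_i$. Using $|\omega|-\alpha\le\omega^2/(4\alpha)$, we get $\|\cS_\alpha\bs\omega\|_2\le\nu_i$ and $\|\cS_\alpha\bs\omega\|_1\le\nu_i^2/(4\alpha)$.

Since $\|\x\|_2\le C\sqrt nB$, the remainder in \eqref{corr} is $O_1(\nu/(2I))$. Up to this remainder, the layer replaces $\p$ by $\p-\cS_\alpha(\p+\bs\omega)$. By \eqref{scalar}, this vector is bounded entrywise by $\min\{|\p|,2\alpha\}+|\cS_\alpha\bs\omega|$. The new $\ell^2$ norm is therefore at most $\sqrt{4\alpha\mu}+\nu_i+\nu\le F_{i-1}$. The total increase of $\|\p\|_1$ over all layers so far is at most
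\[
\sum_{j=1}^I\frac{16\mu\nu_j^2}{F_j^2}+\frac\nu2
\le128\mu\Big(\frac{4}{3\cdot64^2}+I\eta^2\Big)+\frac\mu2\le\mu .
\]
This proves the claim for $i-1$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

The $\ell^2$ error can grow by a power of $n$ inside a cycle, so we track the error at all amplitudes at once. For $a\ge0$, define
\[
\mathbb{F}_a=\{\f:\ \|\f\|_\infty\le a,\ \|\f\|_\TV\le ka\},\qquad
\rho_a(\h)=\min_{\f\in\mathbb{F}_a}\|\h-\f\|_1 .
\]
Then $\rho_a(\h)$ is nonincreasing in $a$, and $\rho_0(\h)=\|\h\|_1$. We say that $\h$ has \emph{profile} $(a,\mu)$ if
\[
\rho_{aK^i}(\h)\le2\mu K^{-i}\qquad\text{for all }i\in\mathbb{Z}.
\]
The profiles $(a,\mu)$ and $(Ka,\mu/K)$ are the same condition. We first show that a profile controls the gradient noise $\w$. We then show that one block improves $\rho_a$ at little cost to the smaller amplitudes. Induction along \eqref{rec} finishes the proof.

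\begin{lemma}\label{lem:profile}
If $\h$ has profile $(a,\mu)$, then $\|\h\|_{(k)}\le C\sqrt{Ka\mu}\,\log n$.
\end{lemma}
\begin{proof}
Put $\sigma=\sqrt{Ka\mu}$. Choose $\f_i\in\mathbb{F}_{aK^i}$ with $\|\h-\f_i\|_1\le2\mu K^{-i}$. Then $\h=\sum_{i\in\mathbb{Z}}(\f_i-\f_{i-1})$. The $i$-th term lies in $\mathbb{F}_{2aK^i}$ and has $\ell^1$ norm at most $\min\{2naK^i,4\mu K^{1-i}\}$. The terms for which this minimum is at most $\sigma$ contribute at most $4\sigma$, by summing two geometric series. There are at most $1+\log_K(8n)$ other terms. By Lemma \ref{lem:norm}(c), each of them contributes at most $8\sigma$.
\end{proof}

\begin{lemma}\label{lem:noise}
If $\gamma,\beta>0$ and $\|\w\|^*_{(k)}\le2\sqrt{\gamma\beta k}$, then $\cT_\beta\w=O_\infty(\gamma)+O_1(2\beta k)$.
\end{lemma}
\begin{proof}
Let $\vv=\cT_\beta\w$, $\mathbb{U}=\{i:v_i>\gamma\}$ and $N=\|\bs1_{\mathbb{U}}\|_\TV$. Summing \eqref{kkt} over $\mathbb{U}$ gives $\vv(\mathbb{U})=\w(\mathbb{U})-\beta N$. By Lemma \ref{lem:norm}(c),
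\[
\w(\mathbb{U})\le2\sqrt{\gamma|\mathbb{U}|\,\beta(k+N)}\le\gamma|\mathbb{U}|+\beta(k+N).
\]
Hence $\sum_i[v_i-\gamma]_+\le\beta k$. The same bound holds for $-\vv$.
\end{proof}

From now on, assume \eqref{rip} with $\eta=c/(\sqrt K\log n)$. Lemma \ref{lem:rip} permits this, because $\eta^{-2}k\log(\eu+n/k)\le Cs\log^5n$. Every block of the cycle satisfies $a\mu\ge E^2$, $\mu\le\sqrt nE$ and $a<8K\mu$. In particular $\mu\ge E/\sqrt{8K}$.

\begin{lemma}\label{lem:block}
Suppose that the error $\h$ entering a block $\mathcal{B}(a,\mu)$ of the cycle has profile $(2a,\mu)$, and that $\|\h\|_1\le2K\sqrt nE$. Then the error $\h^+$ leaving the block satisfies
\[
\text{\rm(i)}\quad\rho_{a'}(\h^+)\le\rho_{a'}(\h)+6\mu\ \ \text{for }0\le a'\le a/8,
\qquad\quad\text{\rm(ii)}\quad\rho_a(\h^+)\le\mu .
\]
\end{lemma}
\begin{proof}
We use the thresholds \eqref{par2}. By \eqref{rip}, Lemma \ref{lem:profile} and $\epsilon\le\sqrt{a\mu}/C_0$, we have $\|\w\|^*_{(k)}\le\sqrt{a\mu}/12$. Lemma \ref{lem:noise} with $\gamma=a/8$ gives
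\begin{equation}\label{Tw}
\cT_\beta\w=O_\infty(a/8)+O_1(\mu/33).
\end{equation}

\textbf{Step 1: the correction does not overshoot.} We have $\rho_{2a}(\h)\le2\mu$. Cut a nearest element of $\mathbb{F}_{2a}$ greedily with $\delta=a/8$. This gives a vector $\bar\f$ with at most $16k$ jumps such that $\h=\bar\f+O_\infty(a/8)+O_1(2\mu)$. By Lemma \ref{lem:T}(a),(c) and \eqref{Tw},
\begin{align*}
\cT_\beta(\h+\w)&=\bar\f+\cT_\beta\w+O_\infty(a/8)+O_1(2\mu+64\beta k)\\
&=\h+O_\infty(3a/8)+O_1(5\mu).
\end{align*}
Put $\h'=\h-\cS_{a/2}(\cT_\beta(\h+\w))$. Applying \eqref{scalar} to the entries of $\h-\f$, with threshold $a/2$, we obtain
\begin{equation}\label{over}
\|\h'-\f\|_1\le\|\h-\f\|_1+5\mu\qquad\text{whenever }\|\f\|_\infty\le a/8 .
\end{equation}

\textbf{Step 2: proof of (i).} We first bound the two remainders. Since $\|\x\|_2\le3K\sqrt nB$, the remainder in \eqref{corr} is $O_1(3KnB/U)$. By the choice of $U$ and $\mu\ge E/\sqrt{8K}$, this is $O_1(\mu/8)$. Then \eqref{over} with $\f=\bs0$ shows that the error after the correcting layer has $\ell^1$ norm at most $3K\sqrt nE$. By \eqref{rip}, every iterate satisfies $\|\rr(\x)\|_\infty\le2\|\x^*-\x\|_1+2\epsilon$. So the remainder in \eqref{smooth} is $O_1(CKn^{3/2}E/U)$, which is again $O_1(\mu/8)$.

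The block therefore outputs $\cT_b(\x^*-\h')+O_1(\mu/4)$. Since $4bs=\mu/2$, Lemma \ref{lem:T}(c) gives
\begin{equation}\label{out}
\h^+=\vv+O_1(3\mu/4),\qquad\text{where }\vv=\cT_b\h' .
\end{equation}
By Lemma \ref{lem:T}(a), $\cT_b$ maps $\mathbb{F}_{a'}$ into itself and is nonexpansive in $\ell^1$. Hence $\rho_{a'}(\vv)\le\rho_{a'}(\h')$, and (i) follows from \eqref{over}.

\textbf{Step 3: the amplitude of $\vv$.} Let $\ph_1$ and $\ph_2$ be the multipliers of $\cT_\beta(\h+\w)$ and $\cT_\beta\w$. Then
\[
\h'=\D^\top(\ph_1-\ph_2)+O_\infty(a/2)-\cT_\beta\w .
\]
Since $2\beta\le b$, \eqref{kkt} shows that $\cT_b$ maps $\D^\top(\ph_1-\ph_2)$ to zero. By \eqref{Tw} and Lemma \ref{lem:T}(a),
\[
\vv=O_\infty(5a/8)+O_1(\mu/33).
\]
The profile provides $\f\in\mathbb{F}_{2a/K}\subset\mathbb{F}_{a/8}$ with $\|\h-\f\|_1\le2K\mu$. By \eqref{over}, $\|\h'-\f\|_1\le3K\mu$. Let $\cc$ be $\vv-\f$ with its entries clipped to $[-3a/4,3a/4]$. Then
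\begin{equation}\label{clip}
\|\vv-(\f+\cc)\|_1\le\mu/33,\qquad\|\f+\cc\|_\infty\le a .
\end{equation}

\textbf{Step 4: the variation of $\cc$.} Let $\ph$ be the multiplier of $\vv=\cT_b\h'$. Since $\langle\vv-\f,\cc\rangle\ge0$,
\[
\langle\ph,\D\cc\rangle=\langle\h'-\f,\cc\rangle-\langle\vv-\f,\cc\rangle\le\tfrac94Ka\mu .
\]
Each $(\D\cc)_i$ lies between $0$ and $(\D\vv-\D\f)_i$. So if $|(\D\cc)_i|>|(\D\f)_i|$, then $(\D\vv)_i$ has the sign of $(\D\cc)_i$, and $\phi_i(\D\cc)_i=b|(\D\cc)_i|$. For the other indices we use $|\phi_i|\le b$. In both cases,
\[
\phi_i(\D\cc)_i\ge b|(\D\cc)_i|-2b|(\D\f)_i| .
\]
Summing over $i$ gives $\|\cc\|_\TV\le2\|\f\|_\TV+18Ksa$. As $k=32Ks$, we get $\|\f+\cc\|_\TV\le(\frac38+\frac{18}{32})ka\le ka$. Thus $\f+\cc\in\mathbb{F}_a$, and (ii) follows from \eqref{out} and \eqref{clip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $j=\lceil\log_2(8K\mu/a)\rceil$ the \emph{height} of $\cW(a,\mu)$, and put $\ell=2\log_2K$. The list is empty exactly when $j\le0$. Otherwise its two sublists in \eqref{rec} have heights $j-1$ and $j-\ell$. All heights in a cycle are at most $\log_2(16Kn)\le K/12$.

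\textbf{Length of a cycle.} The number $N_j$ of blocks satisfies $N_j+1=(N_{j-1}+1)+(N_{j-\ell}+1)$ for $j\ge1$. Since $\ell\ge8$, the number $\kappa=\ell^{1/\ell}$ satisfies $\kappa^{-1}+\kappa^{-\ell}\le1$. Induction gives $N_j+1\le\kappa^{j+\ell}$ for $j>-\ell$. Now $j+\ell\le C\log n$, and $\kappa\to1$ as $n\to\infty$. So a cycle has $n^{o(1)}$ layers.

\textbf{Accumulated loss.} Let $\Delta(a,\mu)$ be the sum of $6\mu'$ over all blocks $\mathcal{B}(a',\mu')$ in $\cW(a,\mu)$. For a nonempty list,
\begin{equation}\label{Delta}
\Delta(a,\mu)=\Delta(2a,\mu)+6\mu+\Delta(Ka,\mu/K).
\end{equation}
Because $12(j-1)+6+12j/K\le12j$, induction gives $\Delta(a,\mu)\le12[j]_+\mu\le K\mu$.

\textbf{The induction.} Consider a call $\cW(a,\mu)$ within the cycle. Suppose that the entering error satisfies
\begin{equation}\label{hyp}
\rho_{aK^{-i}}(\h)+\Delta(a,\mu)\le2K^i\mu\quad(i\ge1),\qquad
\rho_0(\h)+\Delta(a,\mu)\le2K\sqrt nE .
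\end{equation}
We claim that the leaving error has profile $(a,\mu)$, and that each $\rho_{a'}$ with $a'\le a/8$ grows by at most $\Delta(a,\mu)$.

If the list is empty, then $\rho_{a/K}(\h)\le2K\mu\le a/4$. Since $\|\cdot\|_\TV\le2\|\cdot\|_1$, this gives $\h\in\mathbb{F}_a$. Together with \eqref{hyp}, it yields the profile.

Otherwise we use induction on the height. By monotonicity of $\rho$ and \eqref{Delta}, the first sublist $\cW(2a,\mu)$ satisfies its version of \eqref{hyp}. It therefore produces the profile $(2a,\mu)$, and Lemma \ref{lem:block} applies to the block. After the block, $\rho_a\le\mu$, and each $\rho_{a'}$ with $a'\le a/8$ has grown by at most $\Delta(2a,\mu)+6\mu$.

We now verify \eqref{hyp} for the second sublist $\cW(Ka,\mu/K)$. For $i=1$ it reads $\rho_a+\Delta(Ka,\mu/K)\le2\mu$, which holds because $\Delta(Ka,\mu/K)\le\mu$. The conditions for $i\ge2$ and for $\rho_0$ follow from \eqref{hyp} and \eqref{Delta}. So the second sublist produces the profile $(Ka,\mu/K)$, which is the profile $(a,\mu)$. The growth bound follows from \eqref{Delta}. This proves the claim.

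\textbf{Conclusion.} For cycle $q$, take $a=E_q/\sqrt n$ and $\mu=\sqrt nE_q$. If the entering error has $\|\h\|_1\le6\mu$, then \eqref{hyp} holds, so the leaving error has profile $(a,\mu)$. Its $\ell^1$ norm is then at most $na+2\mu=3\sqrt nE_q\le6\sqrt nE_{q+1}$, as the next cycle requires. The first cycle starts with $\|\x^*\|_1\le\sqrt nB\le2\sqrt nE_1$. Finally, Lemma \ref{lem:profile} gives $\|\x^q-\x^*\|_2\le C\sqrt K\,E_q\log n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mt}}\label{pf:mt}

The theorem follows from a deterministic denoising bound. The error must be controlled in $\|\cdot\|_{(k)}$, and not only in $\ell^2$, so that \eqref{rip} can be applied in the next cycle.

\begin{lemma}\label{lem:den}
Let $k=6s$, $\tau>0$ and $\z=\x^*+\w$, with $\|\D\x^*\|_0\le s$ and $\|\w\|^*_{(k)}\le\tau\sqrt s$. Then the output of \eqref{mt} satisfies $\|\vv^0-\x^*\|_{(k)}\le C_2\tau\sqrt s$ for an absolute constant $C_2$.
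\end{lemma}
\begin{proof}
Put $\p^j=\cT_{b_j}\z-\x^*$ and $\dd^j=\vv^j-\x^*$. For $j<J$, $d^j_i$ is the point of $[p^j_i-a_j,\,p^j_i+a_j]$ nearest to $d_i^{j+1}$. It is a nondecreasing function of $p_i^j$ and of $d_i^{j+1}$. Moreover $|d^j_i-p^j_i|\le a_j$ for all $j\le J$.

\textbf{Step 1: a partition.} Call an interval $\mathbb{I}$ bad if $|\w(\mathbb{I})|>\tau\sqrt{|\mathbb{I}|}$. There cannot be $s$ disjoint bad intervals, as one sees by testing $\w$ against $\sum\pm\bs1_{\mathbb{I}}/\sqrt{|\mathbb{I}|}$. Repeatedly select the leftmost right endpoint of a bad interval that contains no selected point. This gives fewer than $s$ points that meet all bad intervals. Cut on both sides of these points and at the jumps of $\x^*$. We obtain at most $3s$ pieces. On each piece $\x^*$ is constant, and a piece of length at least two contains no bad interval.

Fix a piece, label it $\{1,\dots,L\}$, and consider its left half $\mathbb{H}=\{1,\dots,H\}$, where $H=\lceil L/2\rceil$. The remaining half is treated in the same way, counting from the right. For $i\in\mathbb{H}$, define the nonincreasing sequences
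\[
M_i=\max_{i\le l\le L}\frac{|\w([l])|}{l},\qquad
\Gamma_i=M_i+\frac{38\tau}{\sqrt L},\qquad
V_i=|d^0_H|+\sum_{i\le l<H}|d^0_{l+1}-d^0_l| .
\]
We shall prove that
\begin{equation}\label{VG}
\sum_{i\in\mathbb{H}}V_i^2\le C\sum_{i\in\mathbb{H}}\Gamma_i^2 .
\end{equation}
If $L=1$, then $V_1\le|w_1|+2b_0+a_0\le\Gamma_1$. So assume $L\ge2$ in Steps 2 and 3.

\textbf{Step 2: pointwise bounds.} Let $i\in\mathbb{H}$. Let $\mathbb{I}$ be the largest interval of the piece that contains $i$ and on which $\p^j\ge p^j_i$. Summing \eqref{kkt} over $\mathbb{I}$ gives
\[
p^j_i\le\frac{\w(\mathbb{I})+2(\iota-1)b_j}{|\mathbb{I}|},
\]
where $\iota\in\{0,1,2\}$ is the number of endpoints of the piece that lie in $\mathbb{I}$. If $\iota=0$, the right side is at most $\tau^2/(8b_j)$. If $1\in\mathbb{I}$, it is at most $M_i+2b_j/L$. In the remaining case $|\mathbb{I}|\ge L/2$, and it is at most $\tau\sqrt{2/L}$. The same bounds hold for $-p^j_i$. Hence
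\begin{equation}\label{point}
|p^j_i|\le M_i+8\tau2^{-j}\qquad\text{whenever }4^j\le4L .
\end{equation}
For $j_0=\lceil\log_4L\rceil$, this gives $|d^{j_0}_i|\le\Gamma_i$. For $j<j_0$, it shows that $[p_i^j-a_j,p_i^j+a_j]$ meets $[-M_i,M_i]$, so that $|d^j_i|\le\max\{|d^{j+1}_i|,M_i\}$. Therefore $|d^0_i|\le\Gamma_i$.

\textbf{Step 3: variation on shells.} Consider the nonempty shells $\mathbb{Q}_l=\{i\in\mathbb{H}:4^{l-1}<i\le4^l\}$, $l\ge0$, and let $\gamma_l=\max_{i\in\mathbb{Q}_l}\Gamma_i$. For $i\in\mathbb{Q}_l$ we have $M_i\le\tau/\sqrt i\le2\tau2^{-l}$. By \eqref{point}, $|p_i^j|\le10\tau2^{-j}$ for $j\le l$. Thus, for $j<l$,
\[
|p^j_i-d^{j+1}_i|\le|p^j_i|+|p^{j+1}_i|+a_{j+1}\le a_j .
\]
So the steps $j<l$ change nothing on $\mathbb{Q}_l$, and $\dd^0=\dd^l$ there.

Next, $\p^l$ changes direction at most once in $\mathbb{Q}_l$. Indeed, a change of direction occurs at a constant run $\mathbb{I}$ whose two neighbours lie in $\mathbb{Q}_l$ and are both lower (a peak) or both higher (a trough). Here $|\w(\mathbb{I})|\le\tau2^l=b_l$. By \eqref{kkt}, a peak has $\p^l(\mathbb{I})=\w(\mathbb{I})-2b_l<0$, and a trough has $\p^l(\mathbb{I})=\w(\mathbb{I})+2b_l>0$. Two consecutive changes would give a peak lying below the adjacent trough, which is impossible.

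By Lemma \ref{lem:T}(b), wherever $\p^l$ is monotone within the piece, all $\p^j$ with $j\ge l$ are monotone in the same direction. The same is then true of $\dd^l$. So the variation of $\dd^0$ inside $\mathbb{Q}_l$ is at most $4\gamma_l$. Adding the edges between shells and the term $|d^0_H|$, we get $V_i\le6\sum_{l'\ge l}\gamma_{l'}$ on $\mathbb{Q}_l$. Young's convolution inequality gives
\[
\sum_{i\in\mathbb{H}}V_i^2\le36\sum_l\Big(\sum_{l'\ge l}2^{l-l'}\,2^{l'}\gamma_{l'}\Big)^2\le144\sum_l4^l\gamma_l^2 .
\]
Now $\gamma_0=\Gamma_1$. For $l\ge1$, we have $\gamma_l\le\Gamma_i$ on $\mathbb{Q}_{l-1}$, and $|\mathbb{Q}_{l-1}|\ge3\cdot4^{l-2}$. This proves \eqref{VG}.

\textbf{Step 4: summation.} On each piece, project $\pm\w$ onto the cone of nonnegative nonincreasing sequences, and concatenate the results into $\bs\pi^\pm\in\mathbb{M}_k$. Then $\|\bs\pi^\pm\|_2^2=\langle\pm\w,\bs\pi^\pm\rangle$, so $\|\bs\pi^\pm\|_2\le\tau\sqrt s$. The cone contains $\bs1_{[l]}$, so $\pm\w([l])\le\bs\pi^\pm([l])$ on each piece. Running averages of a nonincreasing sequence are nonincreasing, and therefore
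\[
M_i\le\frac1i\sum_{l\le i}(\pi^+_l+\pi^-_l).
\]
By Hardy's inequality, the sum of $M_i^2$ over all left halves is at most $16\tau^2s$. The right halves obey the same bound. With \eqref{VG}, the concatenated vector $\bs V$ satisfies $\|\bs V\|_2\le C\tau\sqrt s$.

Both $\bs V$ and $\bs V-\dd^0$ are monotone on each of the at most $6s$ halves, and $|\dd^0|\le\bs V$ entrywise. Hence $\|\dd^0\|_{(k)}\le3\|\bs V\|_2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mt}]
Assume \eqref{rip} with $k=6s$ and $\eta=1/(4C_2)$, and take $C_0\ge4C_2$. If $\|\h\|_{(k)}\le2E$, then $\z=\x^*+\w$ with $\|\w\|^*_{(k)}\le2\eta E+2\epsilon\le\tau\sqrt s$. By Lemma \ref{lem:den}, the next error has $\|\cdot\|_{(k)}$ norm at most $E$. Induction from $\|\x^*\|_{(k)}\le E_0$ completes the proof.
\end{proof}

\section{Conclusion and discussions}\label{sec:end}

The sampling number of an unrolled $\ell^1$-TV solver is not bounded below by that of the $\ell^1$-TV model. Scheduling four scalars lowers it from $\Omega(\sqrt{sn})$ to $\mathcal{O}(s\log^5n)$, and skip connections lower it to the optimal order. Three issues remain.

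{\bf Training.} Our theorems exhibit explicit parameters. They therefore bound the least recovery error that a network with layerwise scalars can attain on any admissible data. They do not show that gradient-based training finds such parameters, and they do not cover the network with tied parameters that is trained in \cite{LWJ}. By Theorem \ref{thm:barrier}(a), training a network to reproduce the minimizers of \eqref{model} cannot give the worst-case gain proved here.

{\bf Sharp exponents and depth.} We do not know whether PGM-ISTA, with its order of the two activations, can improve on the exponent $1/3$ using scalars alone. Nor do we know whether R-ISTA can reach the order $s\log(\eu n/s)$, or cycles of polylogarithmic length.

{\bf Practical schedules.} The constants have not been optimized, and we report no numerical experiments. MT-ISTA uses only unit gradient steps and one scale parameter per cycle, so it is the natural candidate for a numerical study.

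\end{document}
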